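# How Many Variables Must Be Integrated Out to Smooth a Sample Average Approximation of a Failure Probability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample average approximations of a failure probability in which $d$ of the $m$ standard normal variables are integrated out exactly and the others are sampled. One variable gives smooth approximations if every line in its direction crosses the limit-state surface once and transversally. We ask how large $d$ must be without this assumption, when there are $n$ design variables and the limit-state function is smooth with derivatives of at most exponential growth. For a nondegenerate limit-state surface, $n+2$ variables suffice in almost every orthogonal coordinate system, and this number cannot be lowered. For a generic limit-state function, the least sufficient number is $\log_4 n+\Theta(\log\log n)$. Neither number depends on $m$. In both cases, the gradients of the approximations converge uniformly, and bounded sequences generated by the algorithm of Royset and Polak accumulate only at stationary points, with probability one.

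**Key Words.** Stochastic optimization, sample average approximations, conditional Monte Carlo, preintegration, reliability-based optimal design.

## 1. Introduction

Structures and machines have to be dimensioned before their loads and material properties are known. A common formulation of this task is

$$
(\mathrm P)\qquad \min_{x\in X}\Big\{c_0(x)+\sum_{k\in K}c_k(x)p_k(x)\ \Big|\ p_k(x)\le \hat p_k,\ k\in K\Big\}. \tag{1}
$$

Here $K$ is a finite set of failure modes, and $p_k(x)=P[g_k(x,U)\le 0]$, where $g_k$ is a limit-state function and $U$ is a standard normal vector in $\mathbb R^m$. The costs $c_0,c_k$ and the finitely many inequality constraints defining $X\subset\mathbb R^n$ are continuously differentiable.

Empirical failure frequencies are piecewise constant in $x$, so gradient methods cannot be applied to them. Royset and Polak (Ref. 1) obtain smooth approximations by integrating out one component of $U$ and sampling the others. Their construction needs every line parallel to the chosen axis to cross the limit-state surface $\{g_k(x,\cdot)=0\}$ once and transversally. No axis has this property if, for instance, the safe domain or the failure domain is bounded.

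Later methods of this type also rely on structure. Integration along rays uses a star-shaped or convex safe domain (Refs. 2–3). Preintegration for quasi-Monte Carlo rules uses monotonicity in one variable (Ref. 4), and Ref. 5 shows that square-root singularities appear when monotonicity fails. Without such structure, one can mollify the indicator function (Ref. 6), at the price of a bias. One can also estimate $\nabla p_k$ through integration by parts (Ref. 7), but those estimates are discontinuous in $x$ and are not the gradients of the sampled probabilities.

In this paper, we ask whether structure can be replaced by integrating out more variables, and how many are needed. The difficulty is that each sample must give a function that is smooth at all designs simultaneously, because the designs visited by an algorithm depend on the sample. Under the smoothness and growth assumptions of Section 2, we obtain two answers.

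(a) To cover every nondegenerate limit-state function, $n+2$ variables are necessary and sufficient. They can be taken along random orthogonal directions.

(b) For a generic limit-state function, $d$ variables are sufficient if $n<\frac1d\binom{2d-2}{d-1}$, and insufficient if $n\ge\binom{2d-1}{d}-d$. Hence the least sufficient number is $\log_4 n+\Theta(\log\log n)$.

For example, one design variable requires three variables to be integrated out, while a thousand design variables generically require between seven and nine.

The closest results known to us come from analysis and singularity theory. Integrals of a rough function over parallel $d$-planes are continuous in the offset, for almost every orientation, when $d>m/2$ (Ref. 8). The volume of a sublevel set near a nondegenerate critical point is studied in Ref. 9. Generic families with few parameters can be treated through the classification of critical points (Refs. 10–11); the local obstructions that we use for $d\le3$ belong to that classification. For algebraic maps, rational singularities of the fibers give continuous densities (Ref. 12). We know of no earlier result relating $d$ to an arbitrary $n$, with the integrability in the sample that a law of large numbers requires.

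Our proofs use no classification. The main estimate adapts Yomdin's quantitative Sard argument (Ref. 13) to many nearly critical points at once. Semialgebraic sets are used in related ways in Refs. 14–15, and our determinant bound is a nonconcentration inequality of the kind studied in Ref. 16.

## 2. Definition of the Approximations

Until Section 4.2, we consider one failure mode and drop the subscript $k$. Components of vectors are denoted by superscripts. Let $n\ge1$, let $1\le d<m$, and let $S\subset\mathbb R^n$ be a closed cube of designs.

For an orthogonal $m\times m$ matrix $R$, we write $u=R(w,z)$, with $w\in\mathbb R^d$ and $z\in\mathbb R^{m-d}$. With $\varphi_d$ the standard normal density on $\mathbb R^d$, the conditional failure probability is

$$
q(x,z)=\int_{\{w\,\mid\, g(x,R(w,z))\le0\}}\varphi_d(w)\,dw. \tag{2}
$$

Let $Z,Z_1,Z_2,\dots$ be independent standard normal vectors in $\mathbb R^{m-d}$. Then $p(x)=E[q(x,Z)]$ has the unbiased approximation

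$$
p_N(x)=(1/N)\sum_{j=1}^N q(x,Z_j). \tag{3}
$$

For $d=1$ and $R=I$, this is the Monte Carlo estimate of Ref. 1.

**Assumption B1.** The function $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is smooth, i.e., infinitely differentiable. For each multi-index $\alpha$, there is a constant $C$ such that $|\partial^\alpha g(x,u)|\le Ce^{C\|u\|}$ on $S\times\mathbb R^m$.

**Assumption B2.** There is a constant $C$ such that $|g(x,u)|+\|\nabla_ug(x,u)\|\ge C^{-1}e^{-C\|u\|}$ on $S\times\mathbb R^m$.

Assumption B1 allows polynomials in normal and lognormal variables whose coefficients depend smoothly on $x$. Assumption B2 is what we mean by nondegeneracy. It singles out no direction and involves no convexity.

For $\gamma\in(0,1]$ and a continuously differentiable $f:S\to\mathbb R$, let

$$
\|f\|_\gamma=\sup_S|f|+\sup_S\|\nabla f\|+\sup_{x\ne x'}\frac{\|\nabla f(x)-\nabla f(x')\|}{\|x-x'\|^\gamma}. \tag{4}
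$$

For any other $f$, let $\|f\|_\gamma=\infty$.

**Definition 2.1.** Let $s\ge1$. The pair $(g,R)$ has *property $\mathrm H_s$* on $S$ if, for some $\gamma\in(0,1]$ and some measurable $B:\mathbb R^{m-d}\to[0,\infty]$,

$$
\|q(\cdot,z)\|_\gamma\le B(z)\ \text{ for all } z,\qquad E[B(Z)^s]<\infty .
$$

Section 4 shows that $\mathrm H_1$ is enough for optimization and that $\mathrm H_3$ gives a rate of convergence for the gradients.

## 3. Properties of the Conditional Failure Probability

We first keep the limit-state function fixed and choose the directions at random.

**Theorem 3.1.** Let Assumptions B1 and B2 hold, and let $1\le s<d-n$. Then $(g,R)$ has property $\mathrm H_s$ for almost every $R$ with respect to Haar measure. In particular, $d\ge n+2$ gives $\mathrm H_1$, and $d\ge n+4$ gives $\mathrm H_3$.

**Proof.** See the Appendix. □

Next, we keep the directions fixed and let the limit-state function be generic, in the sense of prevalence (Ref. 17). Let

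$$
a_d=\frac1d\binom{2d-2}{d-1},\qquad b_d=\max\Big\{1,\binom{2d-1}{d}-d\Big\}. \tag{5}
$$

The integers $a_d$ are the Catalan numbers, and $b_d\le(2d-1)a_d$.

**Theorem 3.2.** Let Assumption B1 hold, let $R$ be arbitrary, and let $n<a_d$. Then $(g+Q,R)$ has property $\mathrm H_3$ for Lebesgue almost every polynomial $Q(u)$ of degree at most $d-1$.

**Proof.** See the Appendix. □

For the converse statements, let $S=[-1,1]^n$ and $e_1=(1,0,\dots,0)$. We call $g$ *obstructed* if, for every $R$, with probability one there is an interior point $x^*$ of $S$ such that, for all sufficiently large $N$,

$$
\lim_{\epsilon\downarrow0}\,[p_N(x^*-\epsilon e_1)-p_N(x^*+\epsilon e_1)]/\epsilon=\infty. \tag{6}
$$

In that case, $p_N$ is neither differentiable nor Lipschitz continuous, and $\mathrm H_1$ fails however the directions are chosen.

**Theorem 3.3.** Let $m>d$ and $S=[-1,1]^n$.

(i) If $d\le n+1$, then there is an obstructed $g$ satisfying Assumptions B1 and B2.

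(ii) If $n\ge b_d$, then there are numbers $\sigma,\epsilon_0>0$, a closed ball $\mathbb B\subset\mathbb R^m$, and a function $g_0$ satisfying Assumptions B1, B2, and $\partial g_0/\partial x^1\equiv\sigma$, with the following property. A smooth function $g$ is obstructed whenever

$$
\partial g/\partial x^1\ge\sigma/2\ \text{ on } S\times\mathbb R^m,\qquad \|g-g_0\|_{C^{d+1}(S\times \mathbb B)}<\epsilon_0. \tag{7}
$$

**Proof.** See the Appendix. □

Condition (7) holds for all smooth perturbations of $g_0$ that are uniformly small in $C^{d+1}$. It also holds for $g_0+Q$, where $Q(u)$ is a polynomial of any given degree with small coefficients.

The two parts use the design variables differently. In (i), the function is special, and $d-1$ design variables can turn a $d$-dimensional section of the surface into two crossing hyperplanes. A perturbation can destroy this configuration. The obstruction in (ii) survives, but it uses the design variables to cancel all Taylor coefficients of order less than $d$.

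To summarize, keep $S=[-1,1]^n$ and define two integers.

- $d_{\rm all}(n)$ is the least $d$ such that, for all $m>d$ and all $g$ satisfying B1 and B2, property $\mathrm H_1$ holds for almost every $R$.
- $d_{\rm gen}(n)$ is the least $d$ such that, for all $m>d$, all $g$ satisfying B1, and all $R$, there is a $D$ for which $(g+Q,R)$ has property $\mathrm H_1$ for almost every polynomial $Q(u)$ of degree at most $D$.

**Corollary 3.1.** We have $d_{\rm all}(n)=n+2$ and $d_{\rm gen}(1)=3$. There is an absolute constant $C$ such that, for $n\ge2$,

$$
\log_4n+\tfrac12\log_4\log n-C\ \le\ d_{\rm gen}(n)\ \le\ \log_4n+\tfrac32\log_4\log n+C. \tag{8}
$$

**Proof.** The first claim follows from Theorems 3.1 and 3.3(i). Theorems 3.2 and 3.3(ii) give

$$
\min\{d\mid b_d>n\}\le d_{\rm gen}(n)\le\min\{d\mid a_d>n\}.
$$

Both bounds equal 3 when $n=1$. By Stirling's formula, $a_d$ has order $4^dd^{-3/2}$ and $b_d$ has order $4^dd^{-1/2}$, which gives (8). □

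## 4. Algorithm

We first derive uniform error bounds from property $\mathrm H_s$. We then use them in the algorithm of Ref. 1.

### 4.1. Approximation Result

**Theorem 4.1.** Let $(g,R)$ have property $\mathrm H_1$ on $S$. Then $p$ is continuously differentiable on $S$. With probability one, so is every $p_N$, and

$$
\sup_S|p_N-p|=O\big(\sqrt{(\log N)/N}\big),\qquad \sup_S\|\nabla p_N-\nabla p\|\to0. \tag{9}
$$

Under property $\mathrm H_3$, the second supremum is also $O(\sqrt{(\log N)/N})$ with probability one.

**Proof.** By dominated convergence, $\nabla p(x)=E[\nabla_xq(x,Z)]$ and $\|p\|_\gamma\le E[B(Z)]$. By the strong law of large numbers, $\sup_N\|p_N\|_\gamma<\infty$ with probability one. The strong law on a countable dense subset of $S$ and equicontinuity then give uniform convergence of the gradients.

For the rates, it suffices to bound the errors on a grid of mesh $N^{-1/\gamma}$, whose cardinality is polynomial in $N$. Since $0\le q\le1$, Hoeffding's inequality and the Borel–Cantelli lemma give the first rate.

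Under $\mathrm H_3$, with probability one, $B(Z_j)\le N^{1/3}$ for all $j\le N$ once $N$ is large. Replacing $\nabla_xq(x,Z)$ by zero when $B(Z)>N^{1/3}$ changes its mean by at most $N^{-2/3}E[B(Z)^3]$. By Bernstein's inequality, a component of the truncated average deviates from its mean by more than $t\sqrt{(\log N)/N}$ with probability at most $2N^{-t^2/C}$ for large $N$, where $C$ does not depend on $t$. For large $t$, these probabilities are summable over the grids and over $N$. □

### 4.2. Convergence of the Algorithm

Let $f_0$ be the objective of problem P. Write all its constraints as $f_j(x)\le0$, $j\ge1$, and let $\psi=\max_{j\ge1}f_j$ and $\psi_+=\max\{\psi,0\}$. For parameters $\gamma_0,\delta_0>0$, let

$$
F(x,y)=\max\{f_0(y)-f_0(x)-\gamma_0\psi_+(x),\ \psi(y)-\psi_+(x)\}, \tag{10a}
$$

$$
\theta(x)=\min_{h\in\mathbb R^n}\{\hat F(x,h)+\delta_0\|h\|^2/2\}, \tag{10b}
$$

where $\hat F(x,h)$ is $F(x,x+h)$ with every $f_j(x+h)$, $j\ge0$, replaced by its linearization at $x$. The optimality function $\theta$ is continuous and nonpositive, and it vanishes at local minimizers of P (Ref. 18). Its zeros are called stationary points.

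A subscript $N$ indicates that every $p_k$ is replaced by its approximation (3). Let $h_N(x)$ be the minimizer defining $\theta_N(x)$, and let $\alpha_0,\beta_0\in(0,1)$. The Polak–He map is $\mathcal A_N(x)=x+th_N(x)$, where $t$ is the largest of $1,\beta_0,\beta_0^2,\dots$ such that $F_N(x,x+th_N(x))\le\alpha_0t\theta_N(x)$.

**Algorithm 4.1.** See Ref. 1.

*Data.* $\eta_0,\kappa_0>0$, $x_1\in\mathbb R^n$, $N_0\ge2$, and an infinite set $\mathcal N$ of positive integers.

*Step 0.* Set $i=1$.

*Step 1.* Find the least $N_i\in\mathcal N$ with $N_i\ge N_{i-1}$ for which $x_{i+1}=\mathcal A_{N_i}(x_i)$ satisfies

$$
F_{N_i}(x_i,x_{i+1})\le-\eta_0(\log N_i)^{\kappa_0+1/2}/\sqrt{N_i}. \tag{11}
$$

*Step 2.* Increase $i$ by one and return to Step 1.

**Theorem 4.2.** Suppose that, for each $k\in K$, the pair $(g_k,R_k)$ has property $\mathrm H_1$ on every cube. Then the following holds with probability one. If Step 1 cannot be completed at $x_i$, then $x_i$ is stationary. If the algorithm generates an infinite bounded sequence, then all its accumulation points are stationary.

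**Proof.** We follow the scheme of Ref. 1, on the event that (9) holds for every $k$ and every cube. Let $\theta(\hat x)<0$. For $x$ near $\hat x$ and large $N$, (9) implies that $h_N(x)$ is bounded and $\theta_N(x)\le\theta(\hat x)/2$. The function $\hat F_N(x,\cdot)$ is convex and nonpositive at the origin, and the approximating gradients are equicontinuous. Hence

$$
F_N(x,x+th_N(x))\le t[\theta_N(x)+o(1)],\qquad t\downarrow0,
$$

uniformly in these $x$ and $N$. The stepsize is therefore bounded away from zero, and there is a $c>0$ such that

$$
F_N(x,\mathcal A_N(x))\le-c\quad\text{for $x$ near $\hat x$ and large $N$.} \tag{12}
$$

This proves the first claim.

Now let $\{x_i\}$ be infinite and bounded. If $N_i$ were eventually a constant $N$, then (11) would first make $\psi_N(x_i)$ negative and then drive $f_{0,N}(x_i)$ to $-\infty$, which is impossible. Thus $N_i\to\infty$, and (9) and (11) give $F(x_i,x_{i+1})\le0$ for large $i$.

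Consequently, for large $i$, either $\psi(x_i)$ is positive and nonincreasing, or $\psi_+(x_i)=0$ and $f_0(x_i)$ is nonincreasing. In both cases, $F(x_i,x_{i+1})\to0$. By (9) and (12), no accumulation point has $\theta<0$. □

If the hypotheses of Theorem 3.1 or Theorem 3.2 hold on every cube, then so does the conclusion, outside a single null set. Indeed, it suffices to consider the cubes $[-j,j]^n$, $j\in\mathbb N$.

## 5. Example

Let $n=1$ and $g(x,u)=x-\|u\|^2$, with $x>0$, so that the safe domain is a ball. For every $R$, the function $1-q(x,z)$ is the chi-square distribution function with $d$ degrees of freedom, evaluated at $x-\|z\|^2$. Near $x=\|z\|^2$, it behaves like a multiple of $(x-\|z\|^2)_+^{d/2}$. It has an infinite slope for $d=1$ and a kink for $d=2$. It is continuously differentiable for $d\ge3=n+2$.

The singularities affect optimization. Let $d=1$ and $f(x)=cx+p(x)$, and suppose that $f'>0$ on $[x',x'']\subset(0,\infty)$. With probability one, some $\|Z_j\|^2$ lies in $(x',x'')$. For $N\ge j$, the function $f_N(x)=cx+p_N(x)$ has right derivative $-\infty$ at that point. For large $N$, we also have $f_N(x'')>f_N(\|Z_j\|^2)$. Hence $f_N$ has a local minimizer in $(x',x'')$ for all large $N$, although $f$ has no stationary point there.

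Table 1 lists the bounds for more design variables.

**Table 1.** Number of design variables that can be handled by integrating out $d$ variables.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Every nondegenerate $g$: exactly $n\le$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Generic $g$: sufficient for $n\le$ | 1 | 4 | 13 | 41 | 131 | 428 | 1429 | 4861 |
| Generic $g$: insufficient for $n\ge$ | 7 | 31 | 121 | 456 | 1709 | 6427 | 24301 | 92368 |

## 6. Conclusions

For smooth limit-state functions satisfying our growth assumption, the crossing condition of Ref. 1 can be replaced by integration over more variables. The number needed is $n+2$ in the nondegenerate worst case and is asymptotic to $\log_4n$ in the generic case. It does not depend on $m$, although the constants in the error bounds may.

We have treated the integral (2) as exact. For $d>1$, it generally requires quadrature, whose cost and error we have not analyzed. The lower bounds concern the smoothness of (3); they do not exclude other estimators or show that Algorithm 4.1 diverges. The generic case with $a_d\le n<b_d$ is not settled here.

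## 7. Appendix: Proofs

We write $|E|$ for Lebesgue measure and $C$ for positive constants that may change from line to line. Let $\mathbb D=\{1,1/2,1/4,\dots\}$, and let $\pi_i:\mathbb R^d\to\mathbb R^{d-1}$ delete the $i$th component.

Let $d\ge2$, let $J$ be a translate of $[-1,1]^d$, and let $G(x,w)$ be smooth. For $\mu>0$, define

$$
\Sigma(x,\mu)=\{w\in J\mid |G(x,w)|\le\mu,\ \|\nabla_wG(x,w)\|_\infty\le\mu\}, \tag{13a}
$$

$$
A(\mu)=\sup_{x\in S}\ \max_{1\le i\le d}|\pi_i\Sigma(x,\mu)|\le 2^{d-1}. \tag{13b}
$$

The first lemma shows that smoothness follows if $A(\mu)$ decays slightly faster than $\mu$.

**Lemma 7.1.** Let $r\ge2$ be an integer, and let $\Lambda\ge1$ bound all partial derivatives of $G$ of orders $0,\dots,r+1$ on $S\times J$. Let $\chi$ be smooth with support in the interior of $J$, and set

$$
\Psi(x)=\int_{\{G(x,\cdot)\le0\}}\chi(w)\,dw,\qquad T=1+\sum_{\mu\in\mathbb D}\mu^{-1-2/r}A(\mu).
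$$

Then $\|\Psi\|_{1/(2r)}\le C\Lambda^2\|\chi\|_{C^2}T$, where $C$ depends only on $n,d,r,S$.

**Proof.** We may assume that $T<\infty$, that $\|\chi\|_{C^2}\le1$, and that $\Lambda$ is a power of 2. Replacing $G$ by $G/\Lambda$ replaces $A(\mu)$ by $A(\Lambda\mu)$ and multiplies $T$ by at most $C\Lambda^2$. Thus, we may take $\Lambda=1$.

First, we show that, for all $x\in S$ and $\eta>0$,

$$
|\{w\in J\mid |G|\le\eta^2,\ \|\nabla_wG\|_\infty\le\eta\}|\le CT\eta^{2+1/r}. \tag{14}
$$

It suffices to consider $\eta\in\mathbb D$. Let $\mu\in\mathbb D$, and let $f$ be the restriction of $G(x,\cdot)$ to a segment in $J$ parallel to an axis. Cut the segment into at most $C\mu^{-1/r}$ pieces, on each of which $f'$ is within $\mu/8$ of a Taylor polynomial $P$ of degree less than $r$. In one piece, the set $\{|f'|\ge\mu/2\}$ lies in $\{|P|\ge3\mu/8\}$. The latter consists of at most $2r$ intervals, on each of which $|f'|\ge\mu/4$. Therefore,

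$$
|\{|f|\le\eta^2,\ |f'|\ge\mu/2\}|\le C\eta^2\mu^{-1-1/r}. \tag{15}
$$

The part of the set in (14) where $\|\nabla_wG\|_\infty\le\eta^2$ has measure at most $2A(\eta^2)\le2T\eta^{2+4/r}$. For $\mu\in\mathbb D$ with $\eta^2<\mu\le\eta$, the part where $\mu/2<\|\nabla_wG\|_\infty\le\mu$ lies in $\Sigma(x,\mu)$. By (15) and Fubini's theorem in each coordinate direction, its measure is at most

$$
C\eta^2\mu^{-1-1/r}A(\mu)\le C\eta^{2+1/r}\mu^{-1-2/r}A(\mu).
$$

Summing over $\mu$ gives (14).

Next, let $\rho=(G^2+\|\nabla_wG\|^4)^{1/4}$, which is bounded on $S\times J$. By (14), $\{w\in J\mid\rho(x,w)=0\}$ is a null set for every $x\in S$. Choose a smooth $\beta\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\beta(2^jt)=1$ for $t>0$. Let $\chi_\eta=\chi\,\beta(\rho/\eta)$, and let $\Psi_\eta$ be the integral of $\chi_\eta$ over $\{G\le0\}$. Then $\Psi=\sum_\eta\Psi_\eta$ on $S$, where $\eta$ runs over the powers of 2 below a constant.

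The vector field $Y=\rho^{-4}\|\nabla_wG\|^2\nabla_wG$ is smooth on $\{\rho>0\}$, and there $\langle Y,\nabla_wG\rangle=1$ whenever $G=0$. Let $f(x,w)$ be smooth with support in that of $\chi_\eta$. The surface $\{G=0\}$ is regular on this support. Differentiating the moving domain and applying the divergence theorem, as in Ref. 7, we obtain

$$
\frac{\partial}{\partial x^i}\int_{\{G\le0\}}f\,dw=\int_{\{G\le0\}}D_if\,dw,\qquad D_if=\frac{\partial f}{\partial x^i}-\operatorname{div}_w\Big(f\frac{\partial G}{\partial x^i}Y\Big). \tag{16}
$$

On the support of $\chi_\eta$, both $\beta(\rho/\eta)$ and $\eta Y$ are fixed smooth functions of the vector $(G/\eta^2,\nabla_wG/\eta)$, which stays in a compact set not containing the origin. Since $\|\nabla_wG\|\le2\eta$ there, a derivative of this vector of order $a$ in $x$ and order $b$ in $w$, with $a+b\le2$, is bounded by $C\eta^{-2a-b}$. Hence

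$$
|D_i\chi_\eta|\le C\eta^{-2},\qquad |D_jD_i\chi_\eta|\le C\eta^{-4}.
$$

By (14) and (16), $\|\nabla\Psi_\eta\|\le CT\eta^{1/r}$ and $\|\nabla^2\Psi_\eta\|\le CT\eta^{1/r-2}$ on $S$. Thus $\sum_\eta\nabla\Psi_\eta$ converges uniformly, with sum bounded by $CT$, and

$$
\|\nabla\Psi(x)-\nabla\Psi(x')\|\le CT\sum_\eta\eta^{1/r}\min\{1,\eta^{-2}\|x-x'\|\}\le CT\|x-x'\|^{1/(2r)}.\qquad\square
$$

For $\omega\in\mathbb Z^d$ and $\zeta\in\mathbb Z^{m-d}$, let $J_\omega=\omega+[-1,1]^d$ and $K_\zeta=\zeta+[0,1]^{m-d}$. We write $L,L_1,L_2$ for quantities of the form $Ce^{C(\|\omega\|+\|\zeta\|)}$, with $C\ge1$ independent of $\omega,\zeta,\mu$.

Below, $G_\xi(x,w,z)$ is either $g(x,R(w,z))$ with a random $\xi=R$, or $(g+Q)(x,R(w,z))$ with a random polynomial $\xi=Q$ whose degree and coefficients are bounded. In both cases, Assumption B1 holds uniformly in $\xi$. We form $A(\mu)$ from $G_\xi(\cdot,\cdot,z)$ and $J_\omega$. It is upper semicontinuous in $(\xi,z)$, hence measurable.

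**Lemma 7.2.** Let Assumption B1 hold. Suppose that, for some $s\ge1$ and $\delta>0$,

$$
\Big(E_\xi\int_{K_\zeta}A(\mu)^s\,dz\Big)^{1/s}\le L\mu^{1+\delta}\qquad\text{for all }\omega,\ \zeta,\text{ and }\mu\in\mathbb D. \tag{17}
$$

Then property $\mathrm H_s$ holds for almost every $\xi$.

**Proof.** Fix an integer $r>\max\{2,2/\delta\}$. A smooth partition of unity by integer translates gives $\varphi_d=\sum_\omega\chi_\omega$, where $\chi_\omega$ is supported in the interior of $J_\omega$ and $\|\chi_\omega\|_{C^2}\le Ce^{-\|\omega\|^2/4}$. For $z\in K_\zeta$, apply Lemma 7.1 to each $\chi_\omega$ with $\Lambda=L$. Let $B_\xi(z)$ be the sum of the resulting bounds, so that $\|q(\cdot,z)\|_{1/(2r)}\le B_\xi(z)$.

On $K_\zeta$, we have $\varphi_{m-d}\le Ce^{-\|\zeta\|^2/4}$. Minkowski's inequality and (17) give

$$
\big(E_\xi E[B_\xi(Z)^s]\big)^{1/s}\le\sum_{\omega,\zeta}L\,e^{-\|\omega\|^2/4-\|\zeta\|^2/(4s)}\Big(1+\sum_{\mu\in\mathbb D}\mu^{\delta-2/r}\Big)<\infty .
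$$

Hence $E[B_\xi(Z)^s]<\infty$ for almost every $\xi$. □

**Proof of Theorem 3.1.** Let $R$ have the Haar distribution, and fix $\omega,\zeta,\mu$. For $z\in K_\zeta$, let

$$
W=\{(x,w)\in S\times J_\omega\mid |G_R|\le L_1\mu,\ \|\nabla_wG_R\|\le L_1\mu\}.
$$

By Assumption B1, we can choose $L_1$ with the following property. If $w\in\Sigma(x,\mu)$, then $W$ contains every point of $S\times J_\omega$ obtained from $(x,w)$ by changing $w^i$ and the components of $x$ by at most $\mu$. Fubini's theorem then gives

$$
A(\mu)\le C\mu^{-n-1}|W|. \tag{18}
$$

Let $\mathbb B\subset\mathbb R^m$ be the ball about the origin of radius $\|\omega\|+\|\zeta\|+\sqrt m$, and let $\Pi$ select the first $d$ components. The substitution $u=R(w,z)$ gives

$$
E_R\int_{K_\zeta}|W|\,dz\le\int_S\int_{\{u\in\mathbb B\,\mid\,|g(x,u)|\le L_1\mu\}}P\big[\|\Pi R^T\nabla_ug(x,u)\|\le L_1\mu\big]\,du\,dx. \tag{19}
$$

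By Assumption B2, $|g|+\|\nabla_ug\|\ge2/L_2$ on $S\times\mathbb B$. Suppose first that $L_1\mu\le1/L_2$. Then $\|\nabla_ug\|\ge1/L_2$ on the inner domain in (19). A uniformly distributed unit vector $\vartheta$ satisfies $P[\|\Pi\vartheta\|\le t]\le Ct^d$, so the probability in (19) is at most $L\mu^d$.

The inner domain has measure at most $L\mu$. To see this, cover $\mathbb B$ by at most $L$ small cubes, such that on each cube meeting the domain one derivative $\partial g/\partial u^i$ has modulus at least $1/(2\sqrt mL_2)$ throughout. Then integrate first in that variable.

It follows from (18) and (19) that

$$
E_R\int_{K_\zeta}A(\mu)\,dz\le L\mu^{d-n}.
$$

This also holds when $L_1\mu>1/L_2$, because $A(\mu)\le2^{d-1}$. Since $A(\mu)^s\le CA(\mu)$, condition (17) holds with $\delta=(d-n)/s-1>0$. □

Theorem 3.2 requires two more lemmas. The first finds good interpolation points in any set of large measure. The second shows that few polynomial perturbations make such points nearly singular for a common design.

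**Lemma 7.3.** Let $e\ge1$ and $D\ge0$ be integers, let $\lambda>1$, and set

$$
M=\binom{e+D}{e},\qquad\kappa=\frac{MD}{e+1},\qquad v(y)=(y^\alpha)_{|\alpha|\le D}\in\mathbb R^M .
$$

Every compact set $E$ of positive measure in a translate of $[-1,1]^e$ contains points $y_1,\dots,y_M$ such that

$$
|\det(v(y_1),\dots,v(y_M))|\ge |E|^{\lambda\kappa}/C,
$$

where $C$ depends only on $e,D,\lambda$.

**Proof.** By symmetry among $\alpha^1,\dots,\alpha^e$ and $D-|\alpha|$, the number $\kappa$ is the sum of any one component of $\alpha$ over all $|\alpha|\le D$. A subset of $\mathbb R$ of measure $\tau>0$ contains $D+1$ points with mutual distances at least $\tau/(2D+2)$, as one sees by choosing them successively. This settles $e=1$.

We use induction on $e$. Write $y=(t,y')$, and let $E_t$ be the section of $E$ at $t$. Set $\tau(b)=|\{t\mid|E_t|\ge b\}|$ and $H=\sup_{b>0}\tau(b)b^\lambda$. Then

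$$
|E|=\int_0^\infty\tau(b)\,db\le\int_0^\infty\min\{2,Hb^{-\lambda}\}\,db=CH^{1/\lambda}.
$$

Hence $\tau(b)b^\lambda\ge|E|^\lambda/C$ for some $b>0$. Choose $t_0,\dots,t_D$ with $|E_{t_l}|\ge b$ and mutual distances at least $\tau(b)/(2D+2)$. In $E_{t_l}$, choose points by the induction hypothesis with degree $D-l$. Let $M_l$, $\kappa_l$, and $\Delta_l$ be the corresponding number of points, exponent, and absolute determinant.

Replace the monomials by the basis

$$
(y')^{\alpha'}\prod_{i<l}(t-t_i),\qquad 0\le l\le D,\quad|\alpha'|\le D-l.
$$

This change of basis has determinant one and makes the evaluation matrix block triangular. The absolute determinant is therefore

$$
\prod_{l=0}^D\Big(\Delta_l\prod_{i<l}|t_l-t_i|^{M_l}\Big)\ge C^{-1}\,\tau(b)^{\sum_l lM_l}\,b^{\lambda\sum_l\kappa_l}.
$$

The sums $\sum_llM_l$ and $\sum_l\kappa_l$ add up the first and second components of $\alpha$, respectively. Both equal $\kappa$, and the claim follows. □

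From now on, $e=D=d-1$ in Lemma 7.3. Thus,

$$
M=\binom{2d-2}{d-1},\qquad \kappa=M-a_d. \tag{20}
$$

**Lemma 7.4.** Let $n\le M$, $0<\mu\le2$, $\Delta>0$, $\Lambda\ge1$, and $1\le i\le d$. Let $S'\times J'\subset\mathbb R^n\times\mathbb R^d$ be a closed box with sides at most 2. Let $P(x,w)$ be a polynomial of degree at most $\ell$ with $\|\nabla_xP\|_\infty\le\Lambda$ on this box, and set

$$
P_t(x,w)=P(x,w)+\langle t,v(\pi_iw)\rangle,\qquad t\in\mathbb R^M.
$$

Let $\Gamma$ be the set of $t$ for which there are $x\in S'$ and $w_1,\dots,w_M\in J'$ with

$$
|P_t(x,w_j)|\le\mu,\qquad\|\nabla_wP_t(x,w_j)\|_\infty\le\mu,\qquad j=1,\dots,M, \tag{21a}
$$

$$
|\det(v(\pi_iw_1),\dots,v(\pi_iw_M))|\ge\Delta. \tag{21b}
$$

Then $|\Gamma|\le C\Lambda^n\mu^{M-n}/\Delta$, where $C$ depends only on $n,d,\ell$.

**Proof.** We use three facts from Ref. 19, Chapters 3, 6, and 7.

- A set-valued map with semialgebraic graph has a semialgebraic selection on its domain.
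- A semialgebraic map on a subset of $\mathbb R^M$ is continuously differentiable on an open subset of $\mathbb R^M$ that differs from its domain by a null set.
- The members of a semialgebraic family of sets have a uniformly bounded number of connected components.

Select $x(t),w_1(t),\dots,w_M(t)$ satisfying (21) for $t\in\Gamma$. We make this selection jointly semialgebraic in $t$, the coefficients of $P$, the corners of the box, $\mu$, and $\Delta$. For the given data, let $\Gamma_0\subset\Gamma$ be an open set on which the selection is continuously differentiable, with $|\Gamma\setminus\Gamma_0|=0$.

Set $y_j(t)=P_t(x(t),w_j(t))/\mu\in[-1,1]$. Differentiating on $\Gamma_0$ gives

$$
v(\pi_iw_j)=\mu\nabla_ty_j-\sum_{l=1}^d\frac{\partial P_t}{\partial w^l}(x,w_j)\,\nabla_tw_j^l-\sum_{l=1}^n\frac{\partial P}{\partial x^l}(x,w_j)\,\nabla_tx^l. \tag{22}
$$

Substitute (22) into (21b) and expand by multilinearity. The vectors $\nabla_tx^l$ are the same for every $j$, so a nonzero term contains at most $n$ of them. Each remaining column has a coefficient of modulus at most $\mu$, by (21a). Hence

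$$
\Delta\le C\Lambda^n\mu^{M-n}\sum_\Theta|\det\nabla_t\Theta(t)|,\qquad t\in\Gamma_0, \tag{23}
$$

where $\Theta$ runs over the $M$-tuples of the scalar functions $y_j,w_j^l,x^l$.

Each $\Theta$ takes values in a box of measure at most $2^M$. A point of $\Gamma_0$ at which $\det\nabla_t\Theta\ne0$ is isolated in its fiber. By the third fact, the number of such points in a fiber is bounded in terms of $n,d,\ell$. The area formula therefore gives $\int_{\Gamma_0}|\det\nabla_t\Theta|\,dt\le C$. Integrating (23) completes the proof. □

**Proof of Theorem 3.2.** After a rotation, we may take $R=I$. Let $Q$ be uniformly distributed on an arbitrary cube in the coefficient space. It suffices to verify (17) with $s=3$, because countably many such cubes cover that space.

Since $1\le n<a_d$, we have $d\ge3$. By (20),

$$
\kappa\ge4,\qquad M-n\ge\kappa+1.
$$

Set $\kappa'=\kappa+1/2$ and $\nu=1/(2\kappa+1)$, so that $(\kappa+1)/\kappa'=1+\nu$. Fix an integer $\ell\ge2(n+d)/\nu$.

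Fix $\omega$, $\zeta$, $z\in K_\zeta$, and $\mu\in\mathbb D$. By Assumption B1, we can divide $S\times J_\omega$ into at most

$$
L\mu^{-(n+d)/\ell}\le L\mu^{-\nu/2} \tag{24}
$$

boxes $S'\times J'$ with sides at most 2, on each of which $g(\cdot,\cdot,z)$ is within $\mu$, in the $C^1$ norm, of a Taylor polynomial $P^0$ of degree $\ell$. For one box and one index $i$, let

$$
A'=\sup_{x\in S'}\big|\pi_i\{w\in J'\mid|P^0+Q|\le2\mu,\ \|\nabla_w(P^0+Q)\|_\infty\le2\mu\}\big|.
$$

Then $A(\mu)$ is at most the sum of the numbers $A'$ over all boxes and all $i$.

Let $t\in\mathbb R^M$ collect the coefficients of $Q$ that belong to monomials in $\pi_iw$ alone. Condition on the other coefficients. Then $P^0+Q=P_t$ in the notation of Lemma 7.4, with $\|\nabla_xP\|_\infty\le L$, and $t$ is uniformly distributed on a cube.

Suppose that $A'>a>0$. Lemma 7.3, with $\lambda=\kappa'/\kappa$, shows that (21) can be satisfied with $2\mu$ in place of $\mu$ and with $\Delta=a^{\kappa'}/C$. By Lemma 7.4,

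$$
P[A'>a]\le L\mu^{\kappa+1}a^{-\kappa'}=L\,(\mu^{1+\nu}/a)^{\kappa'}.
$$

Since $\kappa'>3$, integration of this tail bound gives $(E[(A')^3])^{1/3}\le L\mu^{1+\nu}$. By (24) and Minkowski's inequality,

$$
(E[A(\mu)^3])^{1/3}\le L\mu^{1+\nu/2},
$$

uniformly in $z\in K_\zeta$. Thus (17) holds with $\delta=\nu/2$. □

**Proof of Theorem 3.3.** Call an affine $d$-plane in $\mathbb R^m$ *bad* for $g$ if there are an interior point $x^*$ of $S$ and a bounded subset $V$ of the plane such that

$$
|\{u\in V\mid|g(x^*,u)|\le\epsilon\}|/\epsilon\to\infty,\qquad\epsilon\downarrow0, \tag{25}
$$

where the measure is $d$-dimensional. We construct bad planes for local models, place them in all orientations, and then derive (6).

*Step 1: local models.* For $\sigma>0$, the models have the form

$$
H(w)+z^1+\sigma\sum_{i=1}^{n_0}x^ih_i(w),\qquad h_1=1,\quad n_0\le n. \tag{26}
$$

We consider planes near $\{z=0\}$, written as graphs of affine functions $z=z(w)$ with small coefficients. Let $G(x,w)=g(x,w,z(w))$. We set $x^i=0$ for $i>n_0$.

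For (i), the case $d=1$ follows from (ii). For $d\ge2$, take $H=w^1w^2$, and let the $h_i$ be the $d-1$ functions $1,w^3,\dots,w^d$. Let $g$ agree with (26) near $u=0$, and write $z^1(w)=s_0+\sum_is_iw^i$. There is an $x^*$ near the origin such that, locally,

$$
G(x^*,w)=(w^1+s_2)(w^2+s_1).
$$

The set in (25) then has measure at least $\epsilon\log(1/\epsilon)/C$. Thus all planes sufficiently near $\{z=0\}$ are bad.

For (ii), let $\ell=\max\{d,2\}$. Take $H=(w^1)^2$ if $d=1$, and $H=w^1w^2\cdots w^d$ if $d\ge2$. Let the $h_i$ be all monomials of degree less than $\ell$ that are not scalar multiples of a first partial derivative of $H$. There are $n_0=b_d$ of them.

Consider the map sending $(x^1,\dots,x^{n_0},w)$ to the Taylor polynomial of degree $\ell-1$ of $G(x,w+\cdot)$ at zero. For the model (26) and the plane $\{z=0\}$, this map vanishes at the origin. Its partial derivatives there are $\sigma h_i$ and $\partial H/\partial w^j$, which form a basis of the polynomials of degree less than $\ell$. By the inverse function theorem, a zero $(x^*,w^*)$ persists near the origin for all nearby planes and all smooth $g$ that are $C^{d+1}$-close to (26) near $u=0$. Thus

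$$
G(x^*,w^*+w)=H^*(w)+O(\|w\|^{\ell+1}), \tag{27}
$$

where $H^*$ is homogeneous of degree $\ell$. By shrinking the neighborhoods, we ensure that $|H^*-H|\le1/4$ on $[-2,2]^d$.

If $d=1$, then (27) shows that the set in (25) has measure at least $\sqrt\epsilon/C$.

Let $d\ge2$. For small $\rho>0$, we have $|G(x^*,w^*+w)-H(w)|\le\rho^d/2$ on $[-2\rho,2\rho]^d$. Hence, for every $y\in[\rho,2\rho)^{d-1}$, the function $t\mapsto G(x^*,w^*+(t,y))$ changes sign on $[-\rho,\rho]$. Its derivative there is bounded by $C\rho^{d-1}$. If $\rho^d\ge\epsilon$, its modulus is therefore at most $\epsilon$ on an interval of length $\epsilon\rho^{1-d}/C$. Integration over $y$ gives measure at least $\epsilon/C$. Different $\rho\in\mathbb D$ give disjoint sets, so the total is at least $\epsilon\log(1/\epsilon)/C$ for small $\epsilon$.

In both cases, all planes sufficiently near $\{z=0\}$ are bad for all the perturbed functions.

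*Step 2: all orientations.* Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to 1 for $\|u\|\le1$ and to 0 for $\|u\|\ge2$. By Sard's theorem, the function $H+z^1+(1-\chi)/\chi$ on $\{\chi>0\}$ has a regular value $t_0\in(-1/2,1/2)$. Define

$$
\tilde g(x,u)=\chi\,(H+z^1-t_0)+1-\chi+\sigma x^1+\sigma\chi\sum_{i=2}^{n_0}x^ih_i(w).
$$

For $\sigma=0$, the zero set in $u$ is compact and $\nabla_u\tilde g$ does not vanish on it. We can therefore fix $\sigma>0$ so small that $|\tilde g|+\|\nabla_u\tilde g\|$ is bounded away from zero on $S\times\mathbb R^m$.

Near $w=0$, $z=(t_0,0,\dots,0)$, the function $\tilde g$ is a translate of (26). By Step 1, it has a nonempty open set of bad planes. Their directions form an open subset of the compact Grassmannian of $d$-dimensional subspaces, and finitely many rotations of this subset cover the Grassmannian.

Since $\tilde g=1+\sigma x^1$ for $\|u\|\ge2$, we can place the corresponding rotated copies of $\tilde g$ in disjoint closed balls of radius 2, and use the value $1+\sigma x^1$ elsewhere. Call the result $g_0$, and let $\mathbb B$ contain all these balls. Then $g_0$ satisfies Assumptions B1 and B2, and $\partial g_0/\partial x^1\equiv\sigma$.

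In case (i), let $g=g_0$. In case (ii), let $g$ satisfy (7), with $\epsilon_0$ small enough for each of the finitely many copies. For every $R$, the plane $\{R(w,z)\mid w\in\mathbb R^d\}$ is then bad for all $z$ in a nonempty open set.

*Step 3: the sample average.* With probability one, some $Z_j$ lies in this open set. Let $x^*$ be the corresponding design in (25). Since $\partial g/\partial x^1\ge\sigma/2$, every term of (3) is nonincreasing in $x^1$. Moreover, a point $u$ with $|g(x^*,u)|\le\sigma\epsilon/4$ is a failure point at $x^*-\epsilon e_1$ and a safe point at $x^*+\epsilon e_1$. Hence, for all $N\ge j$ and small $\epsilon$,

$$
p_N(x^*-\epsilon e_1)-p_N(x^*+\epsilon e_1)\ge\frac1N\int_{\{w\,\mid\,|g(x^*,R(w,Z_j))|\le\sigma\epsilon/4\}}\varphi_d(w)\,dw .
$$

The density $\varphi_d$ is bounded away from zero on bounded sets, so (25) implies (6). □
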